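# A short proof of the guarantees for balancing information exposure

Claude

*Autonomous unpublished manuscript*

## Abstract

When two opposing campaigns spread in a social network, many users hear only one of them. Garimella, Gionis, Parotsidis, and Tatti asked how to place $k$ additional seeds so that as many users as possible hear both campaigns or neither. They gave three greedy algorithms with approximation ratio $(1-1/e)/2\approx 0.316$.

In this paper we derive all three guarantees from one counting lemma, whose proof is a union bound followed by averaging. The argument needs neither the theory of submodular functions nor a recurrence. It gives the larger ratio $1/3$, and it removes the assumption of an even budget made for two of the algorithms. Separately, we show that the same union bound determines the exact worst-case ratios of the algorithms for even budgets.

## 1 Introduction

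Users of social media often meet only one side of a debate. Garimella et al. [2] proposed to counter this by recruiting a few seed users for each side, so as to maximize the expected number of *balanced* users: those who are reached by both sides or by neither. A new seed can balance some users and unbalance others. The objective is not monotone or submodular, so the usual greedy analysis does not apply to it.

The main result of [2] is that the ratio $(1-1/e)/2$ is nevertheless achieved

- by the algorithm Cover, in both the heterogeneous and the correlated model [2, Proposition 3];
- in the correlated model with an even budget, by every algorithm whose steps are at least as good as giving one vertex to both campaigns, including Common and Hedge [2, Proposition 5].

The first statement is proved there through a submodularity lemma and the theorem of Nemhauser et al. [6]. The second needs two more lemmas and a decomposition of the objective that changes at every iteration. One lemma replaces the optimum by a solution of $k/2$ common seeds. The other extends the greedy analysis to such changing decompositions.

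In this paper we compare the algorithms directly with the optimum, at their *least productive iteration*. A user who is balanced in the optimal solution is of one of three kinds:

1. balanced before any seed is added;
2. already counted by the algorithm at this iteration;
3. among the users that one of the $k$ optimal seeds would add to the count.

The third group is small because the iteration gained little. This observation is the entire proof, and it has the following consequences.

- Both statements follow from one lemma, for the same algorithms, with the ratio $1/3$.
- The second statement holds for every budget $k\ge2$.
- We avoid a monotonicity claim of the original proof that does not hold as stated (see Section 2).

The proof is in Section 4. Section 5 gives the exact ratios and is not needed for the main result.

## 2 Related Work

**Balancing exposure.** The problem and the algorithms are due to Garimella et al. [2]. We also take two observations from them, and reprove both: the description of the balanced vertices in Eq. (1), and the fact that a common seed unbalances nobody in the correlated model. Our contribution is the direct comparison with the optimum in Lemma 1, which replaces the remainder of their analysis.

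Their proof of Proposition 5 uses a function $g_i$ that counts the balanced vertices among those reached before iteration $i$, and asserts that $g_i$ is monotone. Consider a single edge $v\to w$ of probability 1, where the only initial seed is $w$, for the second campaign. Once $v$ is chosen as a common seed, $g_2$ is the whole objective. Its value is $2$ if the first campaign receives $\{w\}$, and $1$ if it receives $\{v,w\}$. Our proof shows that the proposition itself is correct.

Becker et al. [1] extend the problem to more campaigns. They also split the objective into parts and apply the greedy analysis to submodular surrogates. Tu et al. [7] count only the users reached by both campaigns, and work with a submodular lower bound on that objective.

**Greedy coverage.** Bounding the missing value by $k$ times the best marginal gain is the classical step in the analysis of greedy coverage [3, 6]; it also appears in [1, Lemma 1]. Averaging over the iterations, in place of solving a recurrence, is a folklore shortcut. The instances in Section 5 adapt the standard tight example for greedy coverage.

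## 3 Problem Definition

**Preliminaries:** We are given a directed graph $G=(V,E)$ with $n$ vertices, sets $I_1,I_2\subseteq V$ of initial seeds, and a budget $k\ge1$. A *seed* is a pair $t=(v,j)\in V\times\{1,2\}$, which gives vertex $v$ to campaign $j$. For a set $S$ of seeds, we write $S_j$ for the vertices given to campaign $j$. *Adding $v$ as a common seed* turns $S$ into $S+v=S\cup\{(v,1),(v,2)\}$.

**Cascade model:** We use the live-edge form of the independent-cascade model [5]. Campaign $j$ has a random edge set $E_j$, which contains each edge $e$ independently with probability $p_j(e)$. Let $r_j(A)$ be the set of vertices reachable from $A$ along $E_j$, including $A$ itself. Thus $r_j(A)=\bigcup_{v\in A}r_j(v)$.

In the *heterogeneous* model, $E_1$ and $E_2$ are independent. In the *correlated* model they are equal, and we write $r=r_1=r_2$.

**Problem definition:** The set of balanced vertices and its expected size are

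$$
B(S)=V\setminus\bigl(r_1(I_1\cup S_1)\,\triangle\, r_2(I_2\cup S_2)\bigr),\qquad \Phi(S)=\mathrm E\,|B(S)|.
$$

**Problem 3.1** (Balance [2]). *Find a set $S$ of at most $k$ seeds that maximizes $\Phi(S)$.*

We denote an optimal solution by $S^*$ and its value by $\mathit{OPT}$. The solution held by an algorithm after $i$ iterations is $S^i$, with $S^0=\emptyset$. Adding a seed a second time is allowed and has no effect. If an algorithm halts because its best option changes nothing, we regard it as repeating that option. As in [2], we state the guarantees for exact evaluation of the expectations. Sampling is treated at the end of Section 4.

## 4 Greedy algorithms and their guarantees

In this section we prove one lemma and apply it twice.

**Covering the balanced vertices:** Let $X=r_1(I_1)\cup r_2(I_2)$ be the set of vertices reached initially. For each seed, consider the vertices that it reaches and that the *other* campaign reaches initially:

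$$
F(v,1)=r_1(v)\cap r_2(I_2),\qquad F(v,2)=r_2(v)\cap r_1(I_1).
$$

A vertex of $X$ is balanced exactly when it has both campaigns from the start, or some seed brings it the missing one. That is,

$$
X\cap B(S)=\bigl(r_1(I_1)\cap r_2(I_2)\bigr)\cup\bigcup_{t\in S}F(t). \tag{1}
$$

Both $r_1(I_1)\cap r_2(I_2)$ and $V\setminus X$ lie in $B(\emptyset)$, so

$$
B(S)\subseteq B(\emptyset)\cup\bigcup_{t\in S}F(t). \tag{2}
$$

In the following lemma, $Z_i$ stands for the vertices that an algorithm counts after $i$ iterations.

**Lemma 1.** *Let $Z_0,\dots,Z_m$, with $m\ge1$, be random subsets of $V$, and let $z_i=\mathrm E\,|Z_i|$. Assume that $z_i\ge \mathrm E\,|Z_{i-1}\cup F(t)|$ for every seed $t$ and every $i=1,\dots,m$. Then*

$$
\mathit{OPT}\le\Phi(\emptyset)+z_m+\frac{k-1}{m}\,(z_m-z_0).
$$

*Proof.* Write $\delta_i=z_i-z_{i-1}$. By assumption, $\delta_i\ge\mathrm E\,|F(t)\setminus Z_{i-1}|\ge0$ for every seed $t$. Eq. (2) gives

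$$
B(S^*)\subseteq B(\emptyset)\;\cup\; Z_{i-1}\;\cup\;\bigcup_{t\in S^*}\bigl(F(t)\setminus Z_{i-1}\bigr).
$$

Taking expected sizes, we get

$$
\mathit{OPT}\le\Phi(\emptyset)+z_{i-1}+k\delta_i=\Phi(\emptyset)+z_i+(k-1)\delta_i. \tag{3}
$$

Choose $i$ with the smallest $\delta_i$. Then $\delta_i\le(z_m-z_0)/m$ and $z_i\le z_m$, and the claim follows. ∎

**Algorithm 0: Cover.** Let $\Omega(S)=\mathrm E\,|X\cap B(S)|$. In each of $k$ iterations, Cover adds a seed that maximizes $\Omega$. It returns whichever of $S^k$ and $\emptyset$ has the larger $\Phi$.

**Proposition 2.** *In both models, $\max\{\Phi(S^k),\Phi(\emptyset)\}\ge \mathit{OPT}/3$.*

*Proof.* Take $m=k$ and $Z_i=X\cap B(S^i)$. By Eq. (1),

$$
\Omega(S^{i-1}\cup\{t\})=\mathrm E\,|Z_{i-1}\cup F(t)|,
$$

so the greedy choice satisfies the assumption of Lemma 1. Hence $\mathit{OPT}\le\Phi(\emptyset)+2z_k\le\Phi(\emptyset)+2\Phi(S^k)$. ∎

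**Algorithms 1 and 2: Common and Hedge.** In each iteration, these algorithms take the option with the largest $\Phi$ among those that fit in the budget. Both may add any common seed. Common may also give a vertex of $I_1$ to campaign 2, or a vertex of $I_2$ to campaign 1. Hedge may also add any single seed, or the best single seeds of the two campaigns together. As in [2], we prove the guarantee for a whole class of algorithms.

**Proposition 3.** *Consider the correlated model with $k\ge2$, and let $m=\lfloor k/2\rfloor$. Assume that an iterative algorithm never decreases $\Phi$, and that*

$$
\Phi(S^i)\ge\Phi(S^{i-1}+v)\qquad\text{for all } v\in V \text{ and } i=1,\dots,m.
$$

*Then its output has value at least $\mathit{OPT}/3$.*

*Proof.* Take $Z_i=B(S^i)$. A common seed $v$ brings both campaigns to $r(v)$ and affects no other vertex, so

$$
B(S^{i-1}+v)=Z_{i-1}\cup r(v)\supseteq Z_{i-1}\cup F(v,j),\qquad j=1,2.
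$$

Thus Lemma 1 applies. Since $z_0=\Phi(\emptyset)$ and $k-1\le2m$, it gives

$$
\mathit{OPT}\le z_0+z_m+2(z_m-z_0)\le 3\,\Phi(S^m).
$$

The remaining iterations do not decrease $\Phi$. ∎

Common and Hedge satisfy the assumptions. An iteration spends at most two units of budget, so every common seed is affordable during the first $m$ iterations. Moreover, giving an initial seed to the other campaign costs at most one unit and acts as a common seed. Hence an option that does not decrease $\Phi$ is always available. (Without initial seeds, the empty solution is already optimal.)

Since $1/3>(1-1/e)/2$, Propositions 2 and 3 imply both statements of [2].

**Sampling:** Our proofs hold for any distribution of $(E_1,E_2)$, provided that $E_1=E_2$ in Proposition 3. In particular, they hold when an algorithm is run on the empirical distribution of $M$ independent samples.

By Hoeffding's inequality [4], the empirical value of a fixed solution differs from $\Phi$ by more than $\epsilon$ with probability at most $2\exp(-2M\epsilon^2/n^2)$. There are at most $4^n$ solutions. So with $M=O(n^3)$ samples, all errors are at most $0.01$ with probability at least $1-2^{-n}$.

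We have $\mathit{OPT}\ge1$, since either there are no initial seeds or one of them can be given to the other campaign. The output therefore has value at least

$$
(\mathit{OPT}-0.01)/3-0.01\ge0.32\,\mathit{OPT}.
$$

This exceeds the ratio of [2] even after the sampling error is included.

## 5 Worst-case evaluation

In this section we show that Eq. (3), used at every iteration, gives the exact ratios.

**Proposition 4.** *Let $k\ge2$ and $q=(1-1/k)^m$, where $m=k$ for Cover and $m=\lfloor k/2\rfloor$ for the algorithms of Proposition 3.*

1. *Cover has ratio at least $\frac{1-q}{2-q}\ge\frac{e-1}{2e-1}\approx0.387$.*
2. *The algorithms of Proposition 3 have ratio at least $1-q$. For even $k$, this is at least $1-e^{-1/2}\approx0.393$.*

*If ties are broken adversarially, the ratio $\frac{1-q}{2-q}$ is tight for Cover. The ratio $1-q$ is tight for Common, and also for Hedge when $k$ is even.*

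*Proof.* Write $D=\mathit{OPT}-\Phi(\emptyset)$. Eq. (3) says that $D-z_i\le(1-1/k)(D-z_{i-1})$, and so

$$
z_m\ge(1-q)D+qz_0 .
$$

For Cover this gives $\mathit{OPT}\le\Phi(\emptyset)+\Phi(S^k)/(1-q)$, where $q\le1/e$. This proves the first claim.

For the second claim, $z_0=\Phi(\emptyset)$ and $q\ge1-m/k\ge1/2$. Therefore

$$
z_m\ge(1-q)\mathit{OPT}+(2q-1)\Phi(\emptyset)\ge(1-q)\mathit{OPT},
$$

and $q\le e^{-1/2}$ when $k$ is even.

To prove tightness, take $d>k$, and let $W=\{1,\dots,k\}^d$ and $N=|W|$. The vertices are the words of $W$ together with $a_1,\dots,a_k,b_1,\dots,b_k$. Vertex $a_j$ points to the words $x$ with $x_j=1$, and $b_j$ points to the words with $x_d=j$. All probabilities are 1, $I_1=\emptyset$, and $I_2=W$. Giving all the $b_j$ to campaign 1 shows that $\mathit{OPT}\ge N$.

Suppose that campaign 1 has received $a_1,\dots,a_i$, with $i<k$. Then $(1-1/k)^iN$ words are unbalanced. The vertex $a_{i+1}$ reaches a $1/k$ fraction of them, and no vertex reaches more.

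As long as Common or Hedge has added only common seeds, these words are the only unbalanced vertices. Every option gives at most one vertex to campaign 1, so the common seed $a_{i+1}$ is a best option. Both algorithms may thus choose $a_1,\dots,a_m$, reaching the value $(1-q)N+2k$. For even $k$ the budget is now spent. For odd $k$, the last seed of Common is a word and gains at most 1.

For Cover, add $(1-q)N$ new vertices, each with a single incoming edge from $a_1$. They lie outside $X$, so Cover may give $a_1,\dots,a_k$ to campaign 1. Both $\Phi(S^k)$ and $\Phi(\emptyset)$ are then at most $(1-q)N+2k$, whereas the $b_j$ achieve $(2-q)N$.

Letting $d\to\infty$ completes the proof. ∎

For $k=3$ the ratio of Common is exactly $1/3$. Hence the constant in Proposition 3 is the best one that holds for all $k\ge2$.

## 6 Conclusion

We obtained the guarantees of Cover, Common, and Hedge from a single union bound, applied at the least productive iteration. The proof gives a better constant than the original analysis and also covers odd budgets.

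Section 5 shows that these three algorithms cannot guarantee a ratio of $0.4$ for large even budgets. Determining the best ratio achievable in polynomial time is a natural direction for future work.
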